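# Tree-Guided Aggregation of Compositional Features Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression on $p$ relative abundances that label the leaves of a known tree. The regression function has Hölder smoothness $\beta\ge1$ and depends on the totals of $s$ unknown nodes. We determine the minimax risk for every sample size $n$, every $s$ and every tree, up to constants that depend only on $\beta$. The risk does not depend on $p$. When $\beta>1$, a fixed accuracy requires a sample size polynomial in $s$, and consistent estimation is possible exactly when $\log s=o(\log n)$. For Lipschitz functions, or for covariates in a cube, the required sample size is exponential in $s$. A polynomial-time estimator attains the rate without knowing $s$ and without conditions on the distribution of the abundances. We also recover the target aggregation set under a signal condition that is free of $p$, and show that this condition is rate optimal when $s\ge\log n$. The main tool is a sharp, dimension-free bound for polynomial approximation on the simplex.

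## 1 Introduction

A microbiome sample is usually recorded as a vector of relative abundances, with one entry for each species in a taxonomic tree. An outcome may respond to some species individually and to others only through the total of a genus or phylum. Manage, Wang and Wells (2026) introduced a nonparametric model for this situation. They proved that a penalized kernel estimator, KR-TEXAS, consistently selects the relevant nodes.

Their theorem concerns a fixed tree. It requires pilot estimates of derivatives in $p$ dimensions and the global solution of a non-convex problem. They leave the case $p\gg n$ open, and their method does not use the fact that abundances sum to at most one.

Existing theory suggests that little is possible in high dimensions. For covariates in a cube, finding $s$ relevant variables adds $s\log(p/s)/n$ to the risk, and each relevant variable multiplies the required sample size. The second cost looks prohibitive, since the data analysis of Manage et al. selects about forty features. We show that compositional covariates avoid both costs.

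### 1.1 Contribution

Define
$$
\theta=\min\Big\{\beta-1,\frac\beta2\Big\},\qquad
\kappa=\kappa(n,s)=\min\Big\{s,\ 1+\frac{\log n}{\log(e+s/\log n)}\Big\}.
$$
Our main result is that the minimax squared error has order
$$
r(n,s)=\kappa^{-2\theta}\,n^{-2\beta/(2\beta+s)}, \tag{1.1}
$$
uniformly in $n$, $s$ and the tree. Thus the number of leaves and the shape of the tree do not affect the order of the risk.

For fixed $s$, (1.1) is the rate of Stone (1982) for known features. For large $s$ and $\beta>1$, accuracy $\epsilon$ takes $s^{\Theta(\epsilon^{-1/\theta})}$ observations. This polynomial growth is the sense in which the curse of dimensionality disappears. It holds even when $s=p$, so that there is no sparsity at all.

We attain (1.1) in a running time whose exponent does not depend on $s$. We then use the estimator to recover the target aggregation set of Manage et al. for arbitrarily large $p$. That set is chosen for interpretability and can be much larger than the smallest representation of the regression function. Its extra size turns out to cost only a parametric term.

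### 1.2 Previous work

Yan and Bien (2021) developed tree-guided aggregation for linear models. For linear regression on untransformed compositions, Li, Li and Chen (2020) obtained a prediction bound proportional to $\sqrt{\log p/n}$ times the number of groups. Li and Wang (2026) study tree-aggregated compositional regression under measurement error, and Huang et al. (2022) develop kernel methods on the simplex.

On the cube, Yang and Tokdar (2015) found the minimax rate for sparse nonparametric regression. Comminges and Dalalyan (2012) showed that consistent variable selection requires $s\lesssim\log n$. Even bounded derivatives of all orders do not make uniform approximation on the cube tractable (Novak and Woźniakowski, 2009).

Our approximating polynomials are the combinations of Bernstein polynomials introduced by Butzer (1953). The same extrapolation is used to reduce bias in functional estimation (Koltchinskii, 2022). There the remainder is bounded by a moment of the norm of the sampling error, which is not small on a large simplex.

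Chassagneux, Szpruch and Tse (2022) give dimension-free expansions of integer order for smooth functionals of an empirical measure, together with extrapolation. The symmetric functions in our Lemma 1, and the comparison of weight vectors with equal Euclidean norm, come from the scheme of Götze (1985) and Götze, Naumov and Ulyanov (2017). We add the sharp remainder for every real $\beta\ge1$.

Our lower bounds use standard packings associated with Schütt (1984). Assigning lower degrees to finer resolutions is in the spirit of Smolyak (1963).

Section 2 describes the model and the estimator, Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $\mathbb E(Y\mid X)=m(X)$. The covariates lie in
$$
\Delta_p=\{x\in\mathbb R_+^p:\ |x|_1\le1\},
$$
which covers both full compositions and subsets of their parts. Write $\|f\|^2=\mathbb E f(X)^2$, and $x(B)=\sum_{j\in B}x_j$ for $B\subseteq\{1,\dots,p\}$.

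The coordinates are the leaves of a known rooted tree $\mathcal T$ in which every internal node has at least two children. The leaves at or below a node $v$ form the *clade* $\mathrm{le}(v)$, and the aggregated feature is $\tilde x_v=x(\mathrm{le}(v))$. For a set of nodes $\mathcal I$, let $\tilde x_{\mathcal I}=(\tilde x_v)_{v\in\mathcal I}$. We number the leaves in depth-first order, so that every clade is an interval. An *antichain* is a set of nodes with disjoint clades.

Let $\ell=\lceil\beta\rceil-1$. For an $\ell$ times continuously differentiable function $g$, set
$$
[g]_\beta=\max_{\partial}\ \sup_{x\ne y}\frac{|\partial g(x)-\partial g(y)|}{|x-y|_1^{\beta-\ell}},
$$
where $\partial$ ranges over partial derivatives of order $\ell$. The Hölder class $\mathcal H^\beta_d$ consists of the functions on $\mathbb R_+^d$ with $[g]_\beta\le1$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by one. Its members are 1-Lipschitz for $|\cdot|_1$.

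For integer $\beta$, this definition just bounds each partial derivative up to order $\beta$. It suits aggregation because replacing a variable by a sum of new variables leaves all the bounds unchanged.

For $\beta>1$, the *target aggregation set* $\mathcal I^\star$ consists of the maximal nodes $v$ for which the derivatives $\partial_jm$, $j\in\mathrm{le}(v)$, are all the same nonzero function. This is the definition of Manage et al., except that we allow the root. The set $\mathcal I^\star$ is an antichain, and $m$ depends only on $\tilde x_{\mathcal I^\star}$.

A much smaller set of nested nodes may also suffice. For example, a function of the total abundance minus $x_1$ needs only two nodes, although $|\mathcal I^\star|=p-1$ on a star tree.

### 2.2 Estimator: PRAM

We call the estimator Polynomial Regression on Aggregates at Multiple resolutions (PRAM). It groups the leaves into bins according to their average abundance. It then guesses the relevant clades at a coarse resolution and corrects the guess by polynomials of decreasing degree in finer bins. We split the data into three parts of size $n'=\lfloor n/3\rfloor$.

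#### 2.2.1 Construction of candidate spaces

Let $\mu(B)=\mathbb E X(B)$, and let $\hat\mu(B)$ be the corresponding average over the first part. Give leaf $j$ the position
$$
a_j=\hat\mu(\{1,\dots,j-1\})+\hat\mu(\{j\})/2 .
$$
For $h\in\{1,\frac12,\frac14,\dots\}$, an *$h$-bin* is a nonempty set of the form $\{j:ih\le a_j<(i+1)h\}$ with $i$ an integer. The bins are intervals, they are nested as $h$ decreases, and there are at most $1/h+1$ of them.

The *rounded clade* of $v$ is the union of the $h$-bins contained in $\mathrm{le}(v)$. Any two rounded clades are nested or disjoint. Hence the number of distinct nonempty ones is at most twice the number of bins.

A candidate consists of a width $h$, a set $F$ of flagged $h$-bins, a set $J$ of nonempty rounded clades, and integers $M,N\ge1$. It has two kinds of features.

- The coarse vector $z^0$ has one coordinate for each $R\in J$. This coordinate is the total abundance of the unflagged leaves whose smallest containing member of $J$ is $R$.
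- For $1\le k\le K=\lfloor\log_2N\rfloor$, the vector $z^k$ lists the abundances of the $h2^{-k^2}$-bins inside the flagged bins.

Put $N_k=\lfloor N2^{-k}\rfloor$. The candidate space $V$ is spanned by the functions
$$
\mathbf 1\{\lfloor Mz^0\rfloor=u\}\ \pi_0(z^0)\,\pi_1(z^1)\cdots\pi_K(z^K),
$$
where $u$ is a nonnegative integer vector with $|u|_1\le M$ and $\pi_k$ is a monomial of degree at most $N_k$. The number of these functions is at most
$$
D=\binom{M+|J|}{|J|}\binom{N+|J|}{|J|}\prod_{k=1}^K\binom{N_k+|F|2^{k^2}}{N_k}. \tag{2.1}
$$

**Algorithm 1 (PRAM with budget $A$).**

1. For each dyadic $h\in[n^{-2},1]$, list the pair $(F,J)=(\text{all bins},\emptyset)$. For each integer $t\le n$, also list all pairs with $|F|\le2t$ and $|J|\le t$, provided there are at most $n^A$ of them.
2. Combine each listed pair with all $M,N\le n$ for which $D\le n^2$.
3. Fit minimum-norm least squares in each space on the second part, and truncate its predictions to $[-2,2]$.
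4. Return the fit $\hat m$ with the smallest squared error on the third part.

#### 2.2.2 Selection of the aggregation set

Fix a threshold $\tau>0$ and a leaf $j_v$ in each clade. For an antichain $\mathcal I$, let $x^{\mathcal I}=\sum_{v\in\mathcal I}\tilde x_ve_{j_v}$, where $e_j$ is the $j$th unit vector. Split the data into three parts as before.

1. On the first part, compute
$$
S=\Big\{v:\ \hat\mu(\mathrm{le}(v))-\max_{u\text{ a child of }v}\hat\mu(\mathrm{le}(u))\ge\tau\Big\},
$$
where the maximum is zero for a leaf.
2. Run PRAM on the second part to obtain $\hat m$. For each antichain $\mathcal I\subseteq S$, also run it on the pairs $(X_i^{\mathcal I},Y_i)$ from that part. Let $\hat m_{\mathcal I}(x)$ be the resulting prediction at $x^{\mathcal I}$.
3. Let $\hat{\mathcal I}$ be a smallest such antichain for which the average of $(\hat m_{\mathcal I}-\hat m)^2$ over the third part is at most $\tau$. If there is none, return $\emptyset$.

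#### 2.2.3 Practical concerns

Prefix sums and rounded clades can be computed in $O(np)$ operations. Each feature is then a difference of prefix sums, or a sum of such differences. PRAM solves $n^{A+O(1)}$ least squares problems with at most $n^2$ columns, so it uses $O(np)+n^{O(A)}$ arithmetic operations. Choosing $A$ requires only an upper bound on $\beta$.

The selection step searches over subsets of $S$. We show that $|S|\le2/\tau$ for every $p$, but we do not claim that this search takes polynomial time.

## 3 Theoretical guarantees

Throughout, $n\ge3$. The constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\beta$ and, where PRAM is used, on $A$.

**Assumption 1.** Almost surely, $X\in\Delta_p$ and $|Y|\le2$.

**Assumption 2.** The function $m$ belongs to $\mathcal H_p^\beta$ with $\beta\ge1$. It depends on $x$ only through $\tilde x_{\mathcal I}$ for some set $\mathcal I$ of at most $s$ nodes, which may be nested.

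The numerical bounds are normalizations. No density is required, so the abundances may be discrete, dependent or mostly zero. Let $\mathcal P(\mathcal T,s,\beta)$ denote the distributions satisfying both assumptions.

The first result explains why smoothness above one matters. Suppose that we draw $N$ reads from a composition $x$ with far more than $N$ parts. The observed proportions can be at nearly maximal distance from $x$. Nevertheless, the expectation of a smooth function of those proportions is close to its value at $x$. That expectation is a polynomial of degree at most $N$ in $x$.

**Theorem 1.** *Let $\beta\ge1$. For all $d\ge1$ and $N\ge0$, there is a linear map $P_N$ from functions on $\Delta_d$ to polynomials of degree at most $N$ such that $\sup_{\Delta_d}|P_Ng|\le C\sup_{\Delta_d}|g|$ and*
$$
|g(x)-P_Ng(x)|\le C\,|x|_1\,(N+1)^{-\theta}\qquad(g\in\mathcal H^\beta_d,\ x\in\Delta_d). \tag{3.1}
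$$
*If $N\ge\ell$, then (3.1) holds for every $g$ with $[g]_\beta<\infty$, after multiplying its right side by $[g]_\beta$.*

*The exponent is sharp. For each $N\ge1$ and all sufficiently large $d$, some $g\in\mathcal H_d^\beta$ has uniform distance at least $cN^{-\theta}$ on $\Delta_d$ from every polynomial of degree at most $N$.*

We now state the main result.

**Theorem 2.** *For every $\beta\ge1$, every tree with $p$ leaves and every $1\le s\le p$,*
$$
c\,r(n,s)\ \le\ \inf_{\hat m}\ \sup_{\mathcal P(\mathcal T,s,\beta)}\mathbb E\|\hat m-m\|^2\ \le\ C\,r(n,s).
$$
*PRAM attains the upper bound for any fixed $A\ge6\beta+1$. The lower bound holds even if the relevant nodes and the law of $X$ are known and the errors are independent of $X$.*

**Corollary 1.** *Let the tree and $s$ vary with $n$.*

1. *If $\beta>1$, uniformly consistent estimation is possible if and only if $\log s=o(\log n)$.*
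2. *If $\beta=1$, it is possible if and only if $s=o(\log n)$.*
3. *If $\beta>1$, then for each sufficiently small $\epsilon$ and all sufficiently large $s$, the sample size needed for risk $\epsilon^2$ lies between $s^{c\epsilon^{-1/\theta}}$ and $s^{C\epsilon^{-1/\theta}}$.*

The compositional constraint is essential. With the same function class and $X\in[0,1]^p$, the minimax risk is at least $c\min\{1,2^s/n\}$ for every $\beta$ (Appendix C).

Selection requires a signal condition. Let $\mathcal E(\mathcal I)=\mathbb E\{m(X)-\mathbb E(m(X)\mid\tilde X_{\mathcal I})\}^2$.

**Assumption 3.** Every antichain $\mathcal I\ne\mathcal I^\star$ with $|\mathcal I|\le|\mathcal I^\star|$ has $\mathcal E(\mathcal I)\ge\delta$.

Assumption 4 of Manage et al. requires this gap for every set whose features do not span those of $\mathcal I^\star$, so it implies ours. Their condition fails whenever a set smaller than $\mathcal I^\star$ represents $m$. Ours allows that case.

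**Theorem 3.** *Let $\beta>1$, $A\ge6\beta+1$ and $n\ge9$.*

*(a) Under Assumptions 1–3, for every tree and every $0<\tau\le\delta/9$,*
$$
P(\hat{\mathcal I}\ne\mathcal I^\star)\le\frac C\tau\Big\{r(n,s)+\frac{|\mathcal I^\star|\log n}{n}\Big\}.
$$

*(b) Let $\mathcal T$ be a star tree and $\log n\le s\le p$. Every selector has error probability at least $1/3$ under some distribution that satisfies Assumptions 1–3 with $|\mathcal I^\star|\le s$ and $\delta=c\min\{r(n,s),1/s\}$.*

In part (a), $s$ can be the size of the smallest representation of $m$. The proof also shows that $\delta\le1/|\mathcal I^\star|$ always holds. For targets of size $s\ge\log n$, part (a) is therefore informative only when $r(n,s)\lesssim1/s$. In that range its second term is negligible, and the two parts show that $r(n,s)$ is the optimal order of separation.

## 4 Discussion

For compositional covariates, the worst-case cost of learning a smooth function of unknown clades is of the same order as when the clades are known. The exponent $\theta$ changes form at $\beta=2$ and vanishes at $\beta=1$, where the exponential dependence on $s$ returns.

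The results have several limits. Once $s$ exceeds $\log n$, the risk decreases only logarithmically in $n$. Theorem 2 shows that this is unavoidable in the worst case, but particular designs may be easier. Smoothness is measured in the abundances themselves, which excludes log-ratio functions near zero. PRAM is a theoretical construction with large constants, and we have not evaluated it numerically. Finally, we have not determined the optimal separation for selection when $s=o(\log n)$.

# Appendix

## A Proof of the approximation bound

The norm of a multilinear form with respect to $|\cdot|_1$ is its largest absolute entry. Hence the remainder of a Taylor expansion of order $\ell$ with increment $u$ is at most $[g]_\beta|u|_1^\beta$, in every dimension. The next lemma replaces $|\cdot|_1$ by a smaller norm for certain symmetric functions.

Put $q(\gamma)=\min\{2,\max\{1,\gamma\}\}$, so that $\theta=\beta(1-1/q(\beta))$.

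**Lemma 1.** *Let $\gamma>0$, and let $G$ be a function on $\Delta_\nu$ such that:*

1. *$G$ is symmetric in its arguments;*
2. *$[G]_\gamma\le1$, and all partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ vanish at the origin;*
3. *if $\gamma>1$, then $\partial_iG(w)=0$ whenever $w_i=0$.*

*Then $|G(w)|\le C_\gamma|w|_{q(\gamma)}^\gamma$, where $C_\gamma$ does not depend on $\nu$.*

*Proof.* Write $\sigma=|w|_2$.

**Case $\gamma\le2$.** For $\gamma\le1$, the claim is property 2. For $1<\gamma\le2$, properties 2 and 3 give $|\partial_iG(w)|\le w_i^{\gamma-1}$. Setting the coordinates to zero one at a time yields $|G(w)|\le\sum_iw_i^\gamma$.

**Case $2<\gamma<4$.** Single out two coordinates $a,b$, and let $u$ denote the others. Expand in $(a,b)$ at $(0,0)$. By property 3, every term in which $a$ or $b$ appears to the first power vanishes. By symmetry,
$$
G(a,b,u)=G(0,0,u)+\frac{a^2+b^2}{2}\,\partial_1^2G(0,0,u)
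+\mathbf 1_{\{\gamma>3\}}\frac{a^3+b^3}{6}\,\partial_1^3G(0,0,u)+R,
$$
where $|R|\le(a+b)^\gamma$. If $\gamma>3$, property 2 gives $|\partial_1^3G(0,0,u)|\le|u|_1^{\gamma-3}$.

Let $t=\sqrt{a^2+b^2}$. Replacing $(a,b)$ by $(t,0)$ keeps the point in $\Delta_\nu$. It preserves both $\sigma$ and the quadratic term, so
$$
|G(a,b,u)-G(t,0,u)|\le C_\gamma\big(t^\gamma+\mathbf 1_{\{\gamma>3\}}t^3|u|_1^{\gamma-3}\big).
$$
When there are $k\ge2$ nonzero coordinates, apply this step to the two smallest. Then $t^2\le2\sigma^2/k$ and $|u|_1\le\sqrt k\,\sigma$, so $G$ changes by at most
$$
C_\gamma\sigma^\gamma\big(k^{-\gamma/2}+k^{\gamma/2-3}\big).
$$
These bounds are summable over $k$ because $2<\gamma<4$. The process ends with a single coordinate equal to $\sigma$, where $|G|\le\sigma^\gamma$ by property 2.

**Case $\gamma\ge4$.** We use induction on $\lceil\gamma\rceil$. For each integer $2\le k<\gamma$, define $G_k(u)=\partial_\nu^kG(u,0)$ on $\Delta_{\nu-1}$. This function has the three properties with $\gamma-k$ in place of $\gamma$. Property 3 follows by differentiating the identity $\partial_iG=0$ along the face $w_i=0$.

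Order the coordinates so that $w_1\ge w_2\ge\cdots$, which gives $w_i\le\sigma/\sqrt i$. Let $w_{<i}$ retain the first $i-1$ coordinates, padded with zeros. Taylor expansion in coordinate $i$ gives
$$
|G(w_{<i+1})-G(w_{<i})|\le w_i^\gamma+\sum_{2\le k<\gamma}w_i^k\,|G_k(w_{<i})|.
$$
Since $\gamma-2\ge2$, the induction hypothesis gives $|G_2(w_{<i})|\le C_\gamma\sigma^{\gamma-2}$.

For $k\ge3$, put $t=\gamma-k$ and note that $t(1/q(t)-1/2)\le1/2$. The induction hypothesis and Hölder's inequality then give $|G_k(w_{<i})|\le C_\gamma\sqrt i\,\sigma^{\gamma-k}$. Moreover, $w_i^{k-2}\le\sigma^{k-2}/\sqrt i$.

The $i$th increment is therefore at most $C_\gamma w_i^2\sigma^{\gamma-2}$. Summing over $i$ finishes the proof. ∎

**Proof of the upper bounds in Theorem 1.** If $\beta=1$ or $N<\ell$, take $P_Ng=g(0)$ and use the Lipschitz property. Suppose now that $\beta>1$ and $N\ge\ell$.

Fix $x\in\Delta_d$. Let $Z_1,Z_2,\dots$ be independent, each equal to $e_j$ with probability $x_j$ and to zero with probability $1-|x|_1$. The Bernstein polynomial
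$$
B_\nu g(x)=\mathbb E\,g\big((Z_1+\dots+Z_\nu)/\nu\big)
$$
has degree at most $\nu$. The vectors $\xi_i=Z_i-x$ satisfy $\mathbb E\xi_i=0$, $|\xi_i|_1\le2$ and $\mathbb E|\xi_i|_1\le2|x|_1$.

Let $T$ be the Taylor polynomial of $g$ of order $\ell$ at $x$, and let $f=g-T$. For $w\in\Delta_\nu$, define
$$
G(w)=\mathbb E f\Big(x+\sum_iw_i\xi_i\Big).
$$
The argument of $f$ is a convex combination of points of $\Delta_d$. For $t\le\ell$,
$$
\partial_{i_1}\cdots\partial_{i_t}G(w)=\mathbb E\,\nabla^tf\Big(x+\sum_iw_i\xi_i\Big)[\xi_{i_1},\dots,\xi_{i_t}].
$$
Thus $G$ is symmetric, these derivatives vanish at the origin, and $[G]_\beta\le2^\beta[g]_\beta|x|_1$. When $w_i=0$, the centered vector $\xi_i$ is independent of the argument of $f$, so $\partial_iG(w)=0$. Lemma 1 at $w=(1/\nu,\dots,1/\nu)$ gives
$$
|B_\nu g(x)-B_\nu T(x)|\le C[g]_\beta|x|_1\,\nu^{-\theta}. \tag{A.1}
$$

For $1\le t\le\ell$, the term of order $t$ in $B_\nu T(x)$ is
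$$
\frac1{t!\,\nu^t}\sum_{i_1,\dots,i_t}\mathbb E\,\nabla^tg(x)[\xi_{i_1},\dots,\xi_{i_t}].
$$
Group the indices by their pattern of ties. A pattern in which some index occurs only once contributes zero. Any other pattern has $b\le t/2$ distinct indices and contributes a fixed multiple of $\nu(\nu-1)\cdots(\nu-b+1)/\nu^t$. Hence $B_\nu T(x)=\pi(1/\nu)$ for a polynomial $\pi$ of degree at most $\ell-1$ that does not depend on $\nu$ and has $\pi(0)=g(x)$.

Take $\nu=\lfloor N/\ell\rfloor$ and set
$$
P_Ng=\sum_{j=1}^\ell c_jB_{j\nu}g,\qquad c_j=\prod_{1\le i\le\ell,\ i\ne j}\frac j{j-i}.
$$
Lagrange interpolation gives $\sum_jc_j\pi(1/(j\nu))=\pi(0)$, so (A.1) proves the error bound. The operator norm is at most $\sum_j|c_j|$. ∎

## B Proof of the upper bound in Theorem 2

Fix the set $\mathcal I$ from Assumption 2. Call a set of leaves *cut* if it meets both $\mathrm{le}(v)$ and its complement for some $v\in\mathcal I$.

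**Lemma 2.** *(a) Fix a leaf $j$ and $t>0$. With probability at least $1-e^{-n't/8}$, every interval $B$ with left endpoint $j$ and $\mu(B)\ge t$ has $\hat\mu(B)\ge t/2$. The same holds for right endpoints.*

*(b) At most $2s$ of the $h$-bins are cut. Their union $U$ satisfies $\mathbb E\mu(U)\lesssim s(h+1/n)$.*

*Proof.* For (a), apply the multiplicative Chernoff bound for $[0,1]$-valued variables to the shortest such interval. All the others contain it.

For (b), every cut bin contains a pair $j,j+1$ that straddles an end of a clade in $\mathcal I$. There are at most $2s$ such pairs. Fix one, and suppose that a bin $B$ contains it. The positions of the first and last leaves of $B$ differ by at least $\hat\mu(B)/2$, so $\hat\mu(B)<2h$.

If $\mu(B)\ge2t$, then either the part of $B$ ending at $j$ or the part starting at $j+1$ has $\mu$-mass at least $t$. For $t\ge4h$, part (a) bounds the probability of this event by $2e^{-n't/8}$. Integrate over $t$ and sum over the pairs. ∎

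**Lemma 3.** *Consider either of the following candidates:*

1. *$F$ is the set of cut $h$-bins, $J$ is the set of nonempty rounded clades of $\mathcal I$, and $N\ge\ell$;*
2. *$F$ contains all $h$-bins, $J=\emptyset$, and $h\ge1/s$.*

*The corresponding space satisfies*
$$
\mathbb E\inf_{f\in V}\|f-m\|^2\lesssim N^{-2\theta}\big\{(s/M)^{2\beta}+sh+N^Cs/n\big\}.
$$

*Proof.* Let $U_0$ be the union of the flagged bins. For $1\le k\le K$, let $U_k$ be the union of the cut $h2^{-k^2}$-bins. These sets decrease with $k$.

Put $y^0=z^0$. For $1\le k\le K$, let $y^k$ list the abundances of the $h2^{-k^2}$-bins in $U_{k-1}\setminus U_k$, so that $y^k$ is a subvector of $z^k$. Finally, put $y^{K+1}=(x_j)_{j\in U_K}$.

Each coordinate of these vectors is the abundance of an uncut set of leaves. For $y^0$, this holds because an unflagged leaf belongs to a clade of $\mathcal I$ exactly when it belongs to the rounded clade. The sets are disjoint, and we omit any that are empty. A leaf in none of them lies outside every clade of $\mathcal I$.

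Move the mass of each set to one of its leaves, and delete the remaining mass. This does not change $\tilde x_{\mathcal I}$. Therefore
$$
m(x)=g(y^0,y^1,\dots,y^{K+1}),
$$
where $g$ is the restriction of $m$ to a coordinate face of $\mathbb R_+^p$. In particular, $g$ lies in the Hölder class.

For $k\ge1$, let $Q_k$ apply $P_{N_k}$ in the variable $y^k$, with $N_{K+1}=0$. Since $N_k+1\ge N2^{-k}$, Theorem 1 gives
$$
|g-Q_kg|\lesssim2^{k\theta}N^{-\theta}|y^k|_1,
$$
uniformly in the other variables.

Let $d\le s$ be the length of $y^0$. If $d=0$, let $Q_0$ be the identity. Otherwise, on the grid cell with lower corner $a=\lfloor My^0\rfloor/M$, write $y^0=a+(d/M)u$ with $u\in\Delta_d$, and let $Q_0$ apply $P_N$ in $u$. The seminorm in $u$ is at most $(d/M)^\beta$, so $|g-Q_0g|\lesssim(s/M)^\beta N^{-\theta}$.

Each $Q_k$ is a finite combination of point evaluations in its own variable, with operator norm at most $C$. The function $f=Q_0Q_1\cdots Q_{K+1}g$ belongs to $V$. Telescoping gives
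$$
g-f=\sum_{k=0}^{K+1}Q_0\cdots Q_{k-1}(g-Q_kg),
$$
and hence
$$
|m(x)-f(x)|\lesssim N^{-\theta}\Big\{(s/M)^\beta+\sum_{k=1}^{K+1}C^k\,x(U_{k-1})\Big\}.
$$
For an independent covariate $X$, Lemma 2 gives
$$
\mathbb E X(U_k)^2\le\mathbb E\mu(U_k)\lesssim s\big(h2^{-k^2}+1/n\big).
$$
For the second candidate at $k=0$, this holds instead because $sh\ge1$.

The series $\sum_kC^k2^{-(k-1)^2/2}$ converges, and $\sum_{k\le K+1}C^k$ is bounded by a constant times a fixed power of $N$. Minkowski's inequality completes the proof. ∎

We use two known results. Both hold for any distribution of $X$ when $|Y|\le2$.

- **Least squares** (Mourtada et al., 2021, Theorem 1). Let $\hat f$ be the minimum-norm least squares fit on $n'$ observations and at most $D$ features with span $V$, truncated to $[-2,2]$. Then $\mathbb E\|\hat f-m\|^2\le\inf_{f\in V}\|f-m\|^2+32D/(n'+1)$.
- **Validation** (Györfi et al., 2002, Theorem 7.1). Among $L$ fixed functions $f_j$ bounded by 2, let $\hat f$ minimize the squared error on $n'$ observations. Then $\mathbb E\|\hat f-m\|^2\le2\min_j\|f_j-m\|^2+C(1+\log L)/n'$.

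**Proof of the upper bound.** Write $\eta=n^{-2\beta/(2\beta+s)}$. We always have
$$
r(n,s)\ge(1+\log n)^{-2\theta}n^{-2\beta/(2\beta+1)}. \tag{B.1}
$$
Since the loss is bounded, we may assume that $n$ exceeds a constant depending on $\beta$. The validation cost is $O(\log n/n)$, which is $O(r(n,s))$ by (B.1). Apply the two results above conditionally on the earlier parts of the data. It then suffices to exhibit a listed candidate whose expected approximation error and $D/n$ are both $O(r(n,s))$.

We first bound the dimension. Recall that $\binom{a+b}a\le\{e(1+b/a)\}^a$, and that the right side increases with $a$. If $|F|\le2s$, the logarithm of the product over $k$ in (2.1) is therefore at most
$$
\sum_{k\ge1}N2^{-k}\big\{1+(k^2+k)\log2+\log(1+2s/N)\big\}\le N\{7+\log(1+2s/N)\}. \tag{B.2}
$$

**Case $14(2\beta+s)\le\log n$.** Use the first candidate of Lemma 3 with
$$
N=\max\{s,\ell\},\qquad M=s\big\lfloor e^{-14}n^{1/(2\beta+s)}\big\rfloor,\qquad \frac\eta{2s}<h\le\frac\eta s .
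$$
There are at most $4s/\eta$ bins and $8s/\eta$ nonempty rounded clades. The number of pairs with $|F|\le2s$ and $|J|\le s$ is thus at most
$$
(2e/\eta)^{2s}(8e/\eta)^s\le e^{7s}n^{6\beta}\le n^A.
$$
Since $M\ge s$, (2.1) and (B.2) give
$$
D\le(2eM/s)^s\,4^Ne^{9N}\lesssim(e^{13}M/s)^s\le e^{-s}n\eta .
$$
Also $h\ge n^{-2}$ and $M,N\le n$, so this candidate is listed. It has $D/n\lesssim s^{-2\theta}\eta$.

Because $s,N\le\log n$, we have $N^Cs/n\lesssim\eta$. Lemma 3 then bounds the approximation error by $Cs^{-2\theta}\eta$. Finally, $s^{-2\theta}\eta\le r(n,s)$ because $\kappa\le s$.

**Case $14(2\beta+s)>\log n$.** Here $\eta\ge e^{-28\beta}$. Put
$$
b=\log(e+s/\log n),\qquad N=\big\lfloor\log n/(30b)\big\rfloor .
$$
If $N=0$, then $\kappa\le31$ and $r(n,s)\gtrsim1$, so there is nothing to prove. Otherwise $\kappa\lesssim N\le\log n$ and $s\le n^{1/30}\log n$.

Use the second candidate with $1/s\le h<2/s$ and $M=s$. There are at most $2s$ bins. The right side of (B.2) increases with $N$, so
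$$
\log D\le\frac{\log n}{30b}\{7+\log60+\log b+b\}\le\tfrac12\log n .
$$
The candidate is listed, and $D/n\le n^{-1/2}\lesssim r(n,s)$. Lemma 3 bounds its approximation error by $CN^{-2\theta}\lesssim r(n,s)$. ∎

## C Proofs of the lower bounds

In this section, $q=q(\beta)=\min\{\beta,2\}$.

**Lemma 4.** *Let $u_1,\dots,u_L\in\mathbb R_+^d$ have pairwise $|\cdot|_q$-distances at least $3\rho$, where $0<\rho\le1$. For every $0<a\le c\rho^\beta$ and $\omega\in\{-1,1\}^L$, there is $g_\omega\in\mathcal H_d^\beta$ with $g_\omega(u_k)=a\omega_k$ for all $k$. It vanishes outside the $|\cdot|_q$-balls of radius $\rho$ around these points.*

*Proof.* Let $\varphi$ be smooth, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Set $\psi(x)=\varphi(|x|_q^q)$ on $\mathbb R^d$. We claim that $[\psi]_\beta$ and the partial derivatives of $\psi$ up to order $\ell$ are bounded independently of $d$.

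For $\beta=1$, the function $\psi$ is a bounded Lipschitz function of $|x|_1$. For $\beta\ge2$, all partial derivatives of $|x|_2^2$ are at most 2 in absolute value on the unit ball. The chain rule then bounds those of $\psi$ up to order $\ell+1$, which suffices.

For $1<\beta<2$,
$$
\partial_j\psi(x)=\varphi'(|x|_\beta^\beta)\cdot\beta\,\mathrm{sign}(x_j)\min\{|x_j|,1\}^{\beta-1}.
$$
The first factor is bounded and Lipschitz for $|\cdot|_\beta$, and hence for $|\cdot|_1$. The second is bounded and $(\beta-1)$-Hölder. This proves the claim.

Now take $g_\omega(x)=a\sum_k\omega_k\psi((x-u_k)/\rho)$. The supports are disjoint, so any two points involve at most two summands. Thus $[g_\omega]_\beta\le Ca\rho^{-\beta}$, and the derivatives of order $t\le\ell$ are at most $Ca\rho^{-t}$. ∎

**Lemma 5.** *The simplex $\Delta_d$ contains each of the following, with distances measured by $|\cdot|_q$:*

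1. *for any integer $L\ge1$, a set of $L$ points at pairwise distances at least $c\,d^{1/q-1}L^{-1/d}$;*
2. *for any integer $1\le k\le d$, at least $(\lfloor d/k\rfloor/4)^{k/2}$ points at pairwise distances at least $k^{1/q-1}$;*
3. *if $d\ge\frac12\log n$, a set of $n^3$ points at pairwise distances at least $c\,\kappa(n,d)^{1/q-1}$.*

*Proof.* For part 1, an $|\cdot|_1$-ball of radius $t$ has volume at most $(2et/d)^d$. A maximal $t$-separated subset of $[0,1/d]^d$ therefore has at least $(2et)^{-d}$ points. Take $t=L^{-1/d}/(2e)$ and use $|x|_q\ge d^{1/q-1}|x|_1$.

For part 2, form $k$ disjoint groups of $t=\lfloor d/k\rfloor$ coordinates, and place mass $1/k$ on one coordinate in each group. Of the $t^k$ choices, at most $2^kt^{k/2}$ differ from a given choice in fewer than $k/2$ groups. Greedy selection gives at least $(t/4)^{k/2}$ points, any two of which differ by $1/k$ in at least $k$ coordinates.

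For part 3, put $z=d/\log n$. If $z$ is below a large absolute constant, then $\kappa(n,d)\asymp d$ and part 1 applies. Otherwise take $k=\lceil12\log n/\log z\rceil$. Then $k\le13\log n$, $k\lesssim\kappa(n,d)$ and $\lfloor d/k\rfloor\ge4\sqrt z$. Part 2 supplies at least $z^{k/4}\ge n^3$ points. ∎

**Proof of the lower bound in Theorem 2.** Use $s$ fixed leaves. Let these coordinates of $X$ be uniform on $L$ separated points of $\Delta_s$, and let $m=g_\omega$ be as in Lemma 4. If $p>s$, the remaining mass may be placed on another leaf. Let the errors be independent of $X$ with density $\cos^2(\pi t/2)$ on $[-1,1]$, so that $|Y|\le2$.

The square root of this density has a derivative with squared $L_2$ norm $\pi^2/4$. Changing one sign of $\omega$ therefore changes the law of the sample by at most $n\pi^2a^2/L$ in squared Hellinger distance.

If this quantity is at most one, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) applies. It shows that, for some $\omega$, any estimator gets a constant fraction of the signs wrong in expectation. Each wrong sign costs at least $a^2/L$. The minimax risk is thus at least
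$$
c\min\{\rho^{2\beta},\,L/n\}. \tag{C.1}
$$

If $s<\log n$, use part 1 of Lemma 5 with $L=\lceil n^{s/(2\beta+s)}\rceil$. Then (C.1) is at least $cs^{-2\theta}n^{-2\beta/(2\beta+s)}$, and $\kappa\asymp s$. If $s\ge\log n$, part 3 makes (C.1) at least $c\kappa^{-2\theta}\ge c\,r(n,s)$. ∎

Using the $2^s$ vertices of the unit cube in (C.1), with $\rho=1/3$, gives the comparison stated after Corollary 1.

**Proof of sharpness in Theorem 1.** Use part 2 of Lemma 5 with $k=4N$. For large $d$, the number of points exceeds $\binom{N+d}{N}$. Hence there is a nonzero vector $\lambda$ with $\sum_j\lambda_j\pi(u_j)=0$ for every polynomial $\pi$ of degree at most $N$.

Choose signs with $\omega_j\lambda_j=|\lambda_j|$, and take $a\asymp N^{-\theta}$ in Lemma 4. Then $\sum_j\lambda_j(g_\omega-\pi)(u_j)=a|\lambda|_1$, so $\sup_{\Delta_d}|g_\omega-\pi|\ge a$. ∎

**Proof of Corollary 1.** Let $\beta>1$ and $\log s=o(\log n)$. Along subsequences where $s$ is bounded, the second factor in (1.1) tends to zero. Along those where $s\to\infty$, we have $\kappa\to\infty$. Conversely, if $s$ exceeds a fixed positive power of $n$ along a subsequence, both factors stay bounded away from zero there.

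Part 2 follows from $\theta=0$. For part 3, fix $t>0$ and take $n=\lceil s^t\rceil$. Then $r(n,s)\to(1+t)^{-2\theta}$ as $s\to\infty$, and the minimax risk is nonincreasing in $n$. ∎

## D Proof of Theorem 3

**Part (a).** Write $k=|\mathcal I^\star|$. By (B.1), the claim is trivial unless $n\tau$ exceeds a large multiple of $(k+1)\log n$, so we assume that it does.

*The screened set is small.* We show by induction that a subtree rooted at $v$ which meets $S$ contains at most $2\hat\mu(\mathrm{le}(v))/\tau-1$ nodes of $S$. There are three cases.

- If $v\notin S$, or at least two child subtrees meet $S$, add the bounds for those children.
- If $v\in S$ and exactly one child subtree meets $S$, that child's mass is smaller by at least $\tau$. This pays for $v$.
- If $v\in S$ and no child subtree meets $S$, use $\hat\mu(\mathrm{le}(v))\ge\tau$.

Hence $|S|\le2/\tau\le2n$.

*The screened set contains the target.* Let $v\in\mathcal I^\star$, and let $u$ be a child of $v$. Replacing $v$ by $u$ gives another antichain of size $k$. Since $m(X)=m(X^{\mathcal I^\star})$ and $m$ is 1-Lipschitz,
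$$
\delta\le\mathbb E(\tilde X_v-\tilde X_u)^2\le\mu(\mathrm{le}(v)\setminus\mathrm{le}(u)).
$$
Deleting $v$ similarly gives $\delta\le\mu(\mathrm{le}(v))$. This covers leaves and also shows that $k\delta\le1$.

The set $\mathrm{le}(v)\setminus\mathrm{le}(u)$ is the union of an initial and a final interval of $\mathrm{le}(v)$. One of them has $\mu$-mass at least $\delta/2\ge2\tau$. Apply Lemma 2(a) at the two ends of $\mathrm{le}(v)$, which handles all children at once. We obtain
$$
P(\mathcal I^\star\not\subseteq S)\le2ke^{-n'\tau/4}.
$$

*The target passes the comparison.* Define $\hat m_{\mathcal I^\star}$ whether or not $\mathcal I^\star\subseteq S$. The pair $(X^{\mathcal I^\star},Y)$ satisfies Assumptions 1 and 2 with the same $m$ and $s$. Since $r(n',s)\asymp r(n,s)$, Theorem 2 bounds the risks of both $\hat m$ and $\hat m_{\mathcal I^\star}$ by $Cr(n,s)$.

By Markov's inequality, with probability at least $1-Cr(n,s)/\tau$, the set $\mathcal I^\star$ passes the comparison in step 3 and $\|\hat m-m\|^2\le\tau$.

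*No competitor passes.* Condition on the first two parts of the data, and suppose that $\|\hat m-m\|^2\le\tau$. Let $\mathcal I\ne\mathcal I^\star$ be an antichain in $S$ of size at most $k$. Because $\hat m_{\mathcal I}$ is a function of $\tilde x_{\mathcal I}$,
$$
\|\hat m_{\mathcal I}-\hat m\|\ge\sqrt\delta-\sqrt\tau\ge2\sqrt\tau .
$$
The squared difference is bounded by 16. By the Chernoff bound, $\mathcal I$ passes with probability at most $e^{-n'\tau/32}$. There are at most $(1+2n)^k$ competitors.

Combining these steps gives
$$
P(\hat{\mathcal I}\ne\mathcal I^\star)\le Cr(n,s)/\tau+2ke^{-n'\tau/4}+(1+2n)^ke^{-n'\tau/32}.
$$
Under our lower bound on $n\tau$, the last two terms are $O(1/(n\tau))$. By (B.1), they are absorbed into the first.

**Part (b).** Here $s\ge3$. Apply part 3 of Lemma 5 in dimension $s-1$ and halve the resulting points. Choose $\rho\asymp\kappa^{1/q-1}$ with $\rho\le1/4$ so that the points are $3\rho$-separated. Discard the point within distance $\rho$ of the origin, if there is one.

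This leaves $L\ge n^3-1$ points $u_j\in\frac12\Delta_{s-1}$. The functions $g_\omega$ of Lemma 4 can be taken with $a^2\asymp\kappa^{-2\theta}\ge r(n,s)$. They vanish at the origin and at every unit vector. For $b\in\{0,1\}$, set
$$
m^b_\omega(x)=c\Big\{\sin\Big(\frac\pi2\sum_{i<s}x_i\Big)+\cos(2\pi bx_s)\,g_\omega(x_1,\dots,x_{s-1})\Big\}.
$$
For small $c$, these functions satisfy Assumption 2. The target set is $\{1,\dots,s-1\}$ when $b=0$ and $\{1,\dots,s\}$ when $b=1$.

With probability $1/2$, draw $X$ uniformly from $\{0,e_1,\dots,e_s\}$. Otherwise draw it uniformly from the $2L$ points $(u_j,0)$ and $(u_j,1/2)$, padded with zeros. Use the errors of Appendix C.

A competing antichain either consists of the root or omits a relevant leaf.

- The root cannot distinguish $e_1$ from $e_s$, which gives $\mathcal E\gtrsim1/s$.
- Omitting a leaf $i<s$ confounds $e_i$ with $0$, which also gives $\mathcal E\gtrsim1/s$.
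- When $b=1$, omitting leaf $s$ confounds $(u_j,0)$ with $(u_j,1/2)$ for every $j$, which gives $\mathcal E\gtrsim a^2$.

Thus Assumption 3 holds with the stated $\delta$.

Draw $\omega$ uniformly at random. Conditionally on any covariates in which no $u_j$ appears twice, the responses have the same law under $b=0$ and $b=1$. A repetition has probability at most $n^2/(2L)\le1/4$. The two mixtures are therefore within $1/4$ in total variation. Their target sets differ, so every selector has error probability at least $3/8$ for some $b$ and $\omega$. ∎
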